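# Causal Stable Models of Disjunctive Programs: A Bijection under Private Labels and the Complexity of Causal Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar and Fandinno proved that each stable model of a disjunctive logic program corresponds to a non-empty class of causal stable models. We determine this class. Call *execution* the result of repeatedly taking a causally violated rule and selecting one of its true head atoms, until no rule is violated. For every program, finite or not, the class consists of the minimal models among those produced by executions. If no disjunctive rule shares its label with another rule, minimisation is unnecessary and the class is in bijection with the executions. We then classify the complexity of brave and cautious queries about explanations, sufficient causes and necessary causes in finite programs. Brave necessity is $\Sigma_2^P$-complete, so disjunction does not make it harder. This answers a question of Cabalar and Fandinno. Four other queries are complete for the third level of the polynomial hierarchy, and drop to the second level under the above condition on labels.

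## 1 Introduction

Answer Set Programming represents the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1991). Every atom in a stable model has a derivation, but the model does not record it. *Causal graph justifications* (Cabalar et al. 2014a) keep this information by giving each atom an algebraic value built from rule labels. Cabalar and Fandinno (2016) extended this semantics to disjunctive programs. Their main theorem says that a set of atoms is a stable model exactly when it is the set of true atoms of some *causal stable model*.

That theorem does not say which causal stable models correspond to a given stable model, or how many there are. Consider the following program $P_1$:

$$
\begin{array}{ll@{\qquad}ll}
r_1: & \mathit{fire}\vee \mathit{blast}\leftarrow & r_4: & \mathit{fire}\vee \mathit{smoke}\leftarrow \mathit{blast}\\
r_2: & \mathit{fire}\leftarrow \mathit{blast} & r_5: & \mathit{smoke}\leftarrow \mathit{fire}\\
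r_3: & \mathit{blast}\leftarrow \mathit{fire} &&
\end{array}
$$

Its only stable model makes all three atoms true. There are four ways of selecting an effect for $r_1$ and $r_4$, but only three causal stable models. If $r_1$ produces *blast*, then $r_4$ must supply a new cause for *fire* or for *smoke*. If $r_1$ produces *fire*, every derivation of *blast* already passes through *fire*, so $r_4$ is satisfied without contributing anything. Thus, whether a rule has to act depends on the choices made for other rules.

We show that following these dependencies gives a complete description of the class. Our contributions are the following.

- For arbitrary programs, we describe the class of each stable model in terms of *executions*. When disjunctive rules have private labels, we strengthen the correspondence theorem to a bijection and characterise when the class has a single member (Section 3).
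- For finite programs, we prove matching upper and lower bounds for six causal queries. In particular, we settle the question of Cabalar and Fandinno (2016, Section 6) on brave necessary causes. We also show that allowing a label to occur twice raises four of the queries to the third level of the polynomial hierarchy (Section 4).

Section 2 recalls the semantics. Section 5 extends the complexity results to causal-choice rules, Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We follow Cabalar and Fandinno (2016). A signature consists of a set $At$ of atoms and a set $Lb\supseteq At$ of labels.

**Definition 1 (Program).** A *rule* $r$ has the form

$$\ell(r):\ A_1\vee\dots\vee A_l\vee \mathit{not}\,A_{l+1}\vee\dots\vee \mathit{not}\,A_k\ \leftarrow\ B_1,\dots,B_m,\mathit{not}\,B_{m+1},\dots,\mathit{not}\,B_n$$

with $\ell(r)\in Lb$. Its four groups of atoms are denoted by $head^+(r)$, $head^-(r)$, $body^+(r)$ and $body^-(r)$. A *fact* has an empty body and a single atom as head. Only facts may have an atom as label. A *program* is a possibly infinite set of rules.

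A rule is *disjunctive* if $|head^+(r)|\ge 2$. A program has *private labels* if the label of each disjunctive rule labels no other rule. Its remaining rules may share labels freely. A program is *uniquely labelled* if no two rules share a label and an atom $A$ labels at most the fact $(A:A\leftarrow)$.

The *reduct* $P^S$ with respect to $S\subseteq At$ deletes the rules with $body^-(r)\cap S\ne\emptyset$ or $head^-(r)\not\subseteq S$, and then deletes all negative literals. The set $S$ is a *stable model* of $P$ if it is a $\subseteq$-minimal classical model of $P^S$.

We use the causal algebra in its presentation by sets of graphs (Cabalar et al. 2014a). For its equivalence with the presentation by terms, see Fandinno (2015). A *causal graph* is a set of edges $G\subseteq Lb\times Lb$ that is transitive, and reflexive on its vertices. The product $G*G'$ is the least causal graph containing $G\cup G'$. The application $G\cdot G'$ is the least one that also has an edge from each vertex of $G$ to each vertex of $G'$. A label $l$ stands for the graph $\{(l,l)\}$.

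**Definition 2 (Value).** A *value* is a set of causal graphs closed under supergraphs. Values are ordered by inclusion, written $\le$. Addition is union and product is intersection. The application $t\cdot u$ consists of the supergraphs of the graphs $G\cdot G'$ with $G\in t$ and $G'\in u$. The empty value is $0$, and the set of all causal graphs is $1$. A graph used as a value stands for the set of its supergraphs.

An *interpretation* $I$ maps atoms to values. Interpretations are ordered pointwise, and $Atoms(I)=\{A\mid I(A)\neq0\}$. For a rule $r$ and an atom $A$, put

$$I[r,A]\;=\;\Big(\prod_{B\in body^+(r)}I(B)\Big)\cdot\ell(r)\cdot A .$$

The interpretation $I$ satisfies a rule $r$ without negation if $I[r,A]\le I(A)$ for some $A\in head^+(r)$. If the head is empty, we take $r$ to be satisfied when the product of its body values is $0$. A *model* of a program without negation satisfies all its rules.

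**Definition 3 (Causal stable model).** Let $S=Atoms(I)$. Then $I$ is a *causal stable model* of $P$ if it is a model of $P^S$ and no model $J$ of $P^S$ has $J<I$ or $Atoms(J)\subsetneq S$. We write $CSM(P,S)$ for the class of causal stable models of $P$ whose set of true atoms is $S$.

**Theorem 1 (Cabalar and Fandinno 2016, Theorem 4).** *A set $S$ is a stable model of $P$ iff $CSM(P,S)\neq\emptyset$.*

## 3 The class of causal stable models of a stable model

Fix a program $P$ and a stable model $S$. A rule $r\in P$ is *applicable* if it is not deleted by the reduct and $body^+(r)\subseteq S$. In that case the set

$$h(r)=head^+(r)\cap S$$

is non-empty. An applicable rule is *branching* if $|h(r)|\geq2$. An interpretation $I$ *violates* an applicable rule $r$ if $I[r,A]\not\le I(A)$ for every $A\in h(r)$.

**Definition 4 (Selection).** A *selection* is a partial function $D$ on the branching rules with $D(r)\in h(r)$. It is *total* if it is defined on all branching rules. The *$D$-steps* are the pairs $(r,D(r))$, together with the pairs $(r,A)$ such that $r$ is applicable and $h(r)=\{A\}$. We write $I_D$ for the least interpretation $I$ with $I[r,A]\le I(A)$ for every $D$-step $(r,A)$.

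This least interpretation always exists (Lemma 2). Every total selection $\sigma$ gives a model $I_\sigma$ of $P^S$, but that model need not be causally stable. In $P_1$, selecting *fire* for $r_1$ and *smoke* for $r_4$ gives *smoke* a cause that no rule demands. We therefore make a choice only when it is needed.

**Definition 5 (Execution).** A selection $D$ is *founded* if its domain has a well-ordering such that each rule $r$ in it is violated by $I_C$, where $C$ is the restriction of $D$ to the rules before $r$. An *execution* for $S$ is a founded selection $D$ such that $I_D$ violates no applicable rule.

Program $P_1$ has three executions:

$$\{r_1\mapsto \mathit{fire}\},\qquad \{r_1\mapsto \mathit{blast},\ r_4\mapsto \mathit{fire}\},\qquad \{r_1\mapsto \mathit{blast},\ r_4\mapsto \mathit{smoke}\}.$$

**Theorem 2.** *Let $S$ be a stable model of an arbitrary program $P$. Then $CSM(P,S)$ is the set of $\le$-minimal elements of*

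$$\{I_D\mid D\text{ is an execution for }S\}.$$

*The same holds with total selections in place of executions. Moreover, below each $I_\sigma$ with $\sigma$ total there is a member of $CSM(P,S)$.*

The minimisation in Theorem 2 cannot be omitted in general. Take the program $P_2$:

$$l:\ a\vee b\leftarrow\qquad l:\ b\vee c\leftarrow\qquad l_a:\ a\leftarrow\qquad l_b:\ b\leftarrow\qquad l_c:\ c\leftarrow$$

Selecting $a$ for the first rule and then $b$ for the second is an execution. However, the second choice also satisfies the first rule, so dropping the first choice gives a smaller model. This is possible because the two rules share a label. Our main theorem shows that, with private labels, a later choice never makes an earlier one superfluous.

**Theorem 3 (Exact correspondence).** *Let $P$ be a possibly infinite program with private labels, and let $S$ be a stable model of $P$.*

1. *The map $D\mapsto I_D$ is a bijection from the executions for $S$ onto $CSM(P,S)$.*
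2. *Every total selection $\sigma$ contains exactly one execution $D$, and $I_D$ is the least model of $P^S$ below $I_\sigma$.*
3. *The class $CSM(P,S)$ has exactly one member iff $I_\emptyset$ violates no applicable rule.*

Under private labels, then, one may repair violated rules in any order and with any true head atoms. The outcome is always causally stable, and all causal stable models arise in this way.

By part 2, the executions also partition the total selections. If there are finitely many branching rules, counting the total selections gives

$$\sum_{D\text{ execution}}\ \prod_{r\in\operatorname{dom}D}\frac1{|h(r)|}=1 .$$

For $P_1$ this reads $\frac12+\frac14+\frac14=1$.

**Uniquely labelled programs.** For these programs, executions can be described without the causal algebra. Let $M(D,A)$ be the least classical model of the definite program

$$\{A'\leftarrow body^+(r')\mid (r',A')\text{ is a $D$-step and }A'\neq A\}.$$

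It consists of the atoms that $D$ derives without passing through $A$.

**Proposition 1.** *Let $P$ be uniquely labelled, and let $r\notin\operatorname{dom}D$ be branching. Then $I_D$ violates $r$ iff, for every $A\in h(r)$, we have $(A:A\leftarrow)\notin P$ and $body^+(r)\subseteq M(D,A)$.*

**Corollary 1.** *Given a finite uniquely labelled program $P$ and one of its stable models $S$, the members of $CSM(P,S)$, represented by their executions, can be listed with polynomial delay and without repetition. Whether there is just one member is decidable in polynomial time. Counting the members is $\#P$-complete under Turing reductions.*

## 4 Complexity of causal queries

A value may have exponentially many minimal graphs, so it is natural to query it without expanding it. We consider the kinds of query studied by Cabalar et al. (2014b) for programs without disjunction.

**Definition 6 (Queries).** Let $I$ be an interpretation and $A$ an atom. A causal graph $G$ is

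- a *sufficient explanation* of $A$ if $G\in I(A)$;
- a *sufficient cause* of $A$ if it is a $\subseteq$-minimal member of $I(A)$;
- a *necessary cause* of $A$ if $I(A)\ne0$ and $G$ is contained in every sufficient cause of $A$.

Given a finite program $P$, an atom $A$ and a finite graph $G$, the *brave* problem asks whether the property holds in some causal stable model of $P$. The *cautious* problem asks whether it holds in all of them.

**Theorem 4.** *For finite programs, each problem is complete for the class shown.*

| | Arbitrary labels, brave | Arbitrary labels, cautious | Private labels, brave | Private labels, cautious |
|---|:-:|:-:|:-:|:-:|
| sufficient explanation | $\Sigma_3^P$ | $\Pi_2^P$ | $\Sigma_2^P$ | $\Pi_2^P$ |
| sufficient cause | $\Sigma_3^P$ | $\Pi_3^P$ | $\Sigma_2^P$ | $\Pi_2^P$ |
| necessary cause | $\Sigma_2^P$ | $\Pi_3^P$ | $\Sigma_2^P$ | $\Pi_2^P$ |

*The four third-level lower bounds already hold for programs without negation or constraints that have a single stable model, at most two atoms in each head, and at most two rules with each label.*

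The two second-level entries for arbitrary labels have a common explanation. Inside a class $CSM(P,S)$ is obtained by passing to smaller models with the same true atoms. Doing so preserves both being a necessary cause and failing to be an explanation, so a witness for either property need not be minimal.

For the other four entries, minimality matters. Their hardness holds with a single, known stable model, so it comes entirely from the structure of its class. This also shows that Theorem 3 has no comparable version for arbitrary labels. If a condition testable in polynomial time with an NP oracle picked out selections yielding exactly $CSM(P,S)$ for all finite programs, then $\Sigma_2^P=\Sigma_3^P$ would follow.

## 5 Causal-choice rules

Cabalar and Fandinno (2016) also allow *causal-choice rules*, which may produce their effect but need not do so. Each such rule $r$ has an ordinary counterpart $rule(r)$. Let $P$ consist of ordinary rules $P_0$ and causal-choice rules $Q$. For $C\subseteq Q$, put

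$$P_C=P_0\cup\{rule(r)\mid r\in C\}.$$

Let $Q_I$ be the set of those $r\in Q$ such that $I$ is a model of $\{rule(r)\}^{Atoms(I)}$. By their definition, $I$ is a causal stable model of $P$ iff it is one of $P_{Q_I}$.

**Proposition 2.** *The causal stable models of $P$ are those of the programs $P_C$, for $C\subseteq Q$. The table of Theorem 4 remains valid for finite programs with causal-choice rules, where "private labels" refers to $P_Q$.*

Theorems 2 and 3 can therefore be applied to each $P_C$, under their respective hypotheses.

## 6 Related Work

The closest work is Cabalar and Fandinno (2016), which provides the semantics, Theorem 1 and an example of a class with two members. The first three rules of $P_1$ are that example with the atoms renamed. Fandinno and Schulz (2019) survey this and other approaches to explanation. Cabalar et al. (2014a) prove that, in their semantics for programs without disjunction, each stable model has a unique causal counterpart. They also relate causal values to proof trees. Lemma 2 below adapts that relation to graphs containing atom labels.

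Cabalar et al. (2014b) place causal queries for that non-disjunctive semantics within the first two levels of the polynomial hierarchy. In particular, they show that brave necessity is $\Sigma_2^P$-complete. Our second-level lower bounds follow directly from Eiter and Gottlob (1995). The third-level reduction adapts their saturation technique, applying it to the causes of atoms whose truth is fixed.

Selecting head atoms is a well-known device. It appears in the split programs of Sakama and Inoue (1994) and in the head selection functions of Shen and Eiter (2019). Aguado et al. (2025) connect the latter with the support graphs of Cabalar and Muñiz (2024). These works do not minimise causal values.

Executions resemble the branches of execution models in CP-logic (Vennekens et al. 2009), which are also related to selections and whose semantics does not depend on the firing order. There, every rule with a true body eventually fires. Firing only violated rules is the idea of the standard chase (Fagin et al. 2005). For classical disjunctive rules, that procedure can produce non-minimal models. Theorem 3 shows that, over causal values with private labels and within a fixed stable model, it produces exactly the minimal ones.

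## 7 Conclusions and open issues

We have described the class of causal stable models associated with a stable model. With private labels, it is in bijection with the executions, and all six queries on finite programs lie at the second level of the polynomial hierarchy. With shared labels, a further minimisation is needed. It raises four queries to the third level, although brave necessity is not among them.

Our results do not cover causal literals in rule bodies (Fandinno 2016) or arbitrary propositional theories. Non-monotonic causal literals are a natural next case, since our proofs use that body values can only grow during an execution.

## Appendix: Proofs

### A.1 Models and derivations

An *$S$-model* is a model $I$ of $P^S$ with $Atoms(I)\subseteq S$. Products and applications of non-zero values are non-zero, because every non-zero value contains the graph $Lb\times Lb$. Hence, when $S$ is stable, an interpretation with $Atoms(I)\subseteq S$ is an $S$-model iff it violates no applicable rule.

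**Lemma 1.** *If $S$ is stable, then every $S$-model $I$ has $Atoms(I)=S$, and $CSM(P,S)$ is the set of minimal $S$-models. Every $S$-model lies above a minimal one.*

*Proof.* By the preceding remark, $Atoms(J)$ is a classical model of $P^S$ whenever $J$ is a model of $P^S$. So no model has $Atoms(J)\subsetneq S$, and the first two claims follow.

Let $J$ be the pointwise intersection of a non-empty chain of $S$-models, and suppose that $J$ violates $r$. For each $A\in h(r)$, some member $J_A$ of the chain has $J[r,A]\not\le J_A(A)$. Let $J'$ be the least of these finitely many members. Since $J[r,A]\le J'[r,A]$ and $J'(A)\le J_A(A)$ for all $A\in h(r)$, the model $J'$ violates $r$, a contradiction. Thus $J$ is an $S$-model, and Zorn's lemma gives the last claim. ∎

A *$D$-derivation* of $A$ is a finite tree whose root is a $D$-step $(r,A)$ and whose immediate subtrees are $D$-derivations of the atoms of $body^+(r)$, one for each atom. For an applicable rule $r$ and $A\in h(r)$, a *$D$-candidate for $(r,A)$* is defined in the same way, except that its root $(r,A)$ need not be a $D$-step. A tree *derives* $B$ if it has a node of the form $(r',B)$.

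The *edges* of a node $(r,A)$ are $(\ell(r),A)$ and the pairs $(B,\ell(r))$ for $B\in body^+(r)$. Let $G(\pi)$ be the least causal graph containing the edges of all nodes of $\pi$. A node or tree *fits* a causal graph $G$ if all its edges belong to $G$.

**Lemma 2.** *The interpretation $I_D$ exists, and $G\in I_D(A)$ iff some $D$-derivation of $A$ fits $G$. Likewise, $G\in I_D[r,A]$ iff some $D$-candidate for $(r,A)$ fits $G$.*

*Proof.* Let $\pi$ have root $(r,A)$ and immediate subtrees $\pi_1,\dots,\pi_m$. By induction, every vertex of $G(\pi)$ has an edge to $A$. Applying this to the subtrees gives

$$G(\pi)=\big(G(\pi_1)*\dots*G(\pi_m)\big)\cdot\ell(r)\cdot A. \tag{1}$$

Let $J(A)$ be the set of graphs fitted by some $D$-derivation of $A$. By (1), $J[r,A]$ is the set of graphs fitted by some $D$-candidate for $(r,A)$. Hence $J[r,A]\le J(A)$ for every $D$-step. If $I$ also satisfies these inequalities, induction using (1) gives $G(\pi)\in I(A)$ for every $D$-derivation $\pi$ of $A$. Thus $J\le I$, and $J=I_D$. ∎

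In particular, $Atoms(I_D)\subseteq S$, and $D\subseteq E$ implies $I_D\le I_E$. A rule violated by $I_D$ is always branching and outside $\operatorname{dom}D$.

**Lemma 3.** *(a) Every $S$-model lies above $I_\sigma$ for some total selection $\sigma$. (b) If $C$ is founded, $\sigma$ is total and $C\subseteq\sigma$, then some execution $D$ satisfies $C\subseteq D\subseteq\sigma$.*

*Proof.* (a) Given an $S$-model $J$, choose $\sigma(r)\in h(r)$ with $J[r,\sigma(r)]\le J(\sigma(r))$. Then $I_\sigma\le J$ by the definition of $I_\sigma$.

(b) Start from $C$. While the interpretation of the current selection violates a rule $r$, append $(r,\sigma(r))$, taking unions at limit stages. Every stage is founded. No rule is added twice, so the process ends, and it ends with an execution. ∎

*Proof of Theorem 2.* The interpretations $I_D$ for executions $D$, and $I_\sigma$ for total selections $\sigma$, are $S$-models. By Lemma 3, every $S$-model lies above a member of each of these two families. So the minimal elements of either family are exactly the minimal $S$-models. Now apply Lemma 1. ∎

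### A.2 Private labels

The next lemma says that the choice made for a violated rule can be read from a single graph, whatever choices are made later.

**Lemma 4.** *Let $P$ have private labels, let $I_C$ violate $r$, and let $A\in h(r)$. There is a graph $G\in I_C[r,A]$ such that every selection $E\supseteq C$ with $G\in I_E(A)$ contains $(r,A)$.*

*Proof.* By Lemma 2, there is a $C$-candidate $\pi$ for $(r,A)$ with $G:=G(\pi)\notin I_C(A)$. Let $E\supseteq C$, and let $\pi'$ be an $E$-derivation of $A$ that fits $G$.

The label of a branching rule is not an atom and belongs to that rule alone. So every branching rule used in $\pi'$ occurs in $\pi$, and hence lies in $\operatorname{dom}C\cup\{r\}$. Since $\pi'$ is not a $C$-derivation, it must use $r$. Thus $A':=E(r)$ is defined, and all nodes of $\pi'$ other than $(r,A')$ are $C$-steps.

Suppose that $A'\ne A$. Since $(\ell(r),A')\in G$ and $\ell(r)\neq A'$, some node of $\pi$ has an edge ending in $A'$. This edge does not go from a body atom to a rule label, because a rule with a non-empty body is not labelled by an atom. Therefore $\pi$ derives $A'$, necessarily below its root. So some $C$-derivation of $A'$ fits $G$.

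Substitute this derivation for each maximal subtree of $\pi'$ with root $(r,A')$. The result is a $C$-derivation of $A$ that fits $G$, a contradiction. ∎

**Lemma 5.** *Let $P$ have private labels, and let $D,E,F$ be selections. If $D$ is founded, $D\subseteq F$, and $I_E$ is an $S$-model with $I_E\le I_F$, then $D\subseteq E$.*

*Proof.* We use induction along the well-ordering of $\operatorname{dom}D$. Let $r\in\operatorname{dom}D$, let $C$ be the restriction of $D$ to the earlier rules, and assume $C\subseteq E$. Since $I_E$ is an $S$-model, $I_E[r,A]\le I_E(A)$ for some $A\in h(r)$. Take the graph $G$ that Lemma 4 gives for $C$, $r$ and $A$. Then

$$G\in I_C[r,A]\le I_E[r,A]\le I_E(A)\le I_F(A).$$

Both $E$ and $F$ extend $C$, so both contain $(r,A)$. Hence $E(r)=F(r)=D(r)$. ∎

*Proof of Theorem 3.* We begin with part 2. By Lemma 3(b), $\sigma$ contains an execution $D$. If it also contains an execution $E$, then Lemma 5 with $F=\sigma$ gives $D\subseteq E$ and, symmetrically, $E\subseteq D$.

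Let $J\le I_\sigma$ be a model of $P^S$. By Lemma 3(a), $I_\tau\le J$ for some total $\tau$. Lemma 5 gives $D\subseteq\tau$, so $I_D\le I_\tau\le J$. This proves part 2.

For part 1, every execution $D$ is contained in some total selection. By part 2, $I_D$ is then a minimal $S$-model, so it belongs to $CSM(P,S)$. The map is onto by Theorem 2. If two executions have $I_D=I_E$, then Lemma 5 with $F=D$ gives $D\subseteq E$, and symmetry gives $D=E$.

For part 3, suppose that $I_\emptyset$ violates no rule. Then $\emptyset$ is an execution contained in every total selection, so it is the only execution by part 2. Suppose instead that $I_\emptyset$ violates $r$. Then each $\{(r,A)\}$ with $A\in h(r)$ is founded, and extends to an execution by Lemma 3(b). This gives at least two executions. ∎

*Proof of Proposition 1.* Fix $A\in h(r)$. We show that $I_D[r,A]\not\le I_D(A)$ iff both stated conditions hold.

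If $(A:A\leftarrow)\in P$, its one-node derivation fits the graph of every candidate for $(r,A)$. If $body^+(r)\not\subseteq M(D,A)$, every $D$-candidate for $(r,A)$ contains a $D$-derivation of $A$. In both cases $I_D[r,A]\le I_D(A)$ by Lemma 2.

If both conditions hold, take a $D$-candidate $\pi$ for $(r,A)$ that does not derive $A$ below its root. Suppose that a $D$-step $(r',A)$ fits $G(\pi)$. Then $\ell(r')$ is not an atom, so $r'$ occurs in $\pi$ by uniqueness of labels. As $r'\ne r$, it occurs below the root, and there it derives $A$. This is a contradiction. Hence $G(\pi)\in I_D[r,A]\setminus I_D(A)$. ∎

*Proof of Corollary 1.* Order the rules and build a tree of selections with root $\emptyset$. If $r$ is the first rule violated by $I_D$, the children of $D$ are the selections $D\cup\{(r,A)\}$ for $A\in h(r)$. By Proposition 1, they are computable in polynomial time.

The leaves are distinct executions, and each total selection contains a leaf. By Theorem 3(2), every execution is therefore a leaf. The tree has depth at most $|P|$, so depth-first traversal has polynomial delay, and counting the leaves is in $\#P$. There is just one leaf iff the root is a leaf.

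For hardness, we reduce from counting the satisfying assignments of a CNF formula (Valiant 1979). Let the formula have $n$ variables and non-empty clauses $C_1,\dots,C_m$. Treat its literals as atoms, and give distinct non-atom labels to the rules

$$d\leftarrow\qquad f\leftarrow\qquad L\leftarrow d\qquad x\vee\bar x\leftarrow\qquad k_j\leftarrow L'\qquad d\vee f\leftarrow k_1,\dots,k_m,$$

for all literals $L$, variables $x$, indices $j$ and literals $L'\in C_j$. The only stable model consists of all the atoms.

By Proposition 1, each rule $x\vee\bar x\leftarrow$ is violated until a choice is made for it. Once these choices have fixed an assignment, the last rule is violated iff all the $k_j$ are derivable without $d$. This happens iff the assignment satisfies the formula. If there are $N$ satisfying assignments, there are thus $(2^n-N)+2N=2^n+N$ executions. ∎

### A.3 Proof of Theorem 4

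**Upper bounds.** By Lemma 2, $G\in I_D(A)$ is decidable in polynomial time, by forward chaining with the $D$-steps that fit $G$. Each graph $G(\pi)$ uses only symbols of $P$, so it has polynomial size. The following tests therefore need only one NP query each, looking for a graph $H$ of polynomial size.

- The inequality $I_D\le I_E$ fails iff some $H$ lies in $I_D(B)\setminus I_E(B)$ for some atom $B$.
- The inequality $I_D[r,A]\le I_D(A)$ fails iff some $H\in\bigcap_{B\in body^+(r)}I_D(B)$ has $H\cdot\ell(r)\cdot A\notin I_D(A)$.
- A graph $G\in I_D(A)$ fails to be a sufficient cause iff some $H\subsetneq G$ lies in $I_D(A)$.
- If $I_D(A)\neq0$, a graph $G$ fails to be necessary iff some $H\in I_D(A)$ does not contain $G$.

Stability of a set $S$ can also be checked with one NP query.

Consider a brave problem or the complement of a cautious one. By Theorems 1 and 2, it suffices to guess $S$ and a total selection $\sigma$, check that $S$ is stable, evaluate the query in $I_\sigma$, and check that no total $\tau$ has $I_\tau<I_\sigma$. The last check is in $\Pi_2^P$. This gives the bounds $\Sigma_3^P$ and $\Pi_3^P$.

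Suppose that $I_\tau\le I_\sigma$, with both selections total. Both models have $S$ as their set of true atoms. So a necessary cause in $I_\sigma$ is necessary in $I_\tau$, and a graph that is not an explanation in $I_\sigma$ is not one in $I_\tau$. Every $I_\sigma$ lies above a causal stable model $I_\tau$. Hence the minimality check can be omitted for brave necessity and for the complement of cautious explanation, which puts both in $\Sigma_2^P$.

With private labels, guess instead $S$, a selection $D$ and an ordering of its domain. Polynomially many NP queries check that $S$ is stable and that $D$ is an execution, and evaluate the query in $I_D$. By Theorem 3, this gives the remaining upper bounds.

**Second-level lower bounds.** Deciding whether a finite disjunctive program with negation has a stable model is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Give the rules of such a program distinct non-atom labels, and add $(a:a\leftarrow)$ for a fresh atom $a$.

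In every causal stable model, the graph $a$ has all three properties of Definition 6 for the atom $a$, while a fresh label $b$ has none of them. By Theorem 1, the brave queries for the graph $a$ hold iff a stable model exists. The cautious queries for the graph $b$ hold iff none exists.

**Third-level lower bounds.** Deciding the truth of

$$\Phi=\exists X\,\forall Y\,\exists Z\ (C_1\wedge\dots\wedge C_m),$$

where the $C_j$ are clauses, is $\Sigma_3^P$-complete (Wrathall 1976). We may assume that $Y$ and all the clauses are non-empty.

Treat literals as atoms, and write $Lit(W)$ for the literals over $W$. Put $F_0=\{e\}$. For $j\geq1$, let $F_j$ consist of the complements of the literals of $C_j$. We use the following sets of atoms as rule bodies:

$$\mathbf c=\{c_L\mid L\in Lit(Y)\},\qquad \mathbf v=\{v_u\mid u\in X\cup Y\cup Z\},\qquad \mathbf k=\{k_0,\dots,k_m\}.$$

The non-disjunctive rules of the program $P_\Phi$ are

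$$
\begin{array}{ll}
d\leftarrow\qquad e\leftarrow\qquad w\leftarrow d & \\
\beta:\ w'\leftarrow w\qquad \beta:\ s\leftarrow d & \\
L\leftarrow e & L\in Lit(X\cup Y)\\
L\leftarrow & L\in Lit(Z)\\
v_u\leftarrow u\qquad v_u\leftarrow\bar u & u\in X\cup Y\cup Z\\
\alpha_L:\ c_L\leftarrow w' & L\in Lit(Y)\\
\gamma_j:\ k_j\leftarrow\mathbf v\qquad \gamma_j:\ t\leftarrow F_j\qquad & 0\le j\le m\\
\delta:\ q'\leftarrow\mathbf c\qquad q\leftarrow q',e &
\end{array}
$$

Its disjunctive rules, with their names in parentheses, are

$$
\begin{array}{lll}
(\kappa_x) & x\vee\bar x\leftarrow & x\in X\\
(\kappa_y) & y\vee\bar y\leftarrow\mathbf c & y\in Y\\
(\rho_L) & \alpha_L:\ L\vee s\leftarrow w'\qquad & L\in Lit(Y)\\
(\rho_w) & w\vee t\leftarrow\mathbf k & \\
(\rho_q) & \delta:\ q\vee s\leftarrow\mathbf c &
\end{array}
$$

Every rule shown without a label gets a fresh one. No rule label is an atom, and each label is used at most twice. The non-disjunctive rules derive all the atoms, so the set of all atoms is the only stable model.

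The atoms among the vertices of $G(\pi)$ are exactly those derived by $\pi$. Lemma 2 therefore gives:

> (†) If $I_\tau\le I_\sigma$ and $\pi$ is a $\tau$-derivation of $A$, then some $\sigma$-derivation of $A$ derives only atoms that $\pi$ derives.

*Claim 1. If $\Phi$ is true, there is a total selection $\tau$ such that $I_\tau$ is causally stable and $\tau(\rho_q)=q$.*

Let $\xi$ be an assignment to $X$ witnessing $\Phi$. Let $\sigma$ select the literals true under $\xi$ in the rules $\kappa_x$, and arbitrary literals in the rules $\kappa_y$. Let it select $L$, $w$ and $q$ in $\rho_L$, $\rho_w$ and $\rho_q$, respectively. Then:

- every $\sigma$-derivation of a literal false under $\xi$ derives $e$;
- every $\sigma$-derivation of $t$ derives all the atoms of some $F_j$;
- every $\sigma$-derivation of $s$ derives $d$.

By Theorem 2, there is a causal stable model $I_\tau\le I_\sigma$ with $\tau$ total. By (†) and the first item, $\tau$ agrees with $\xi$ on the rules $\kappa_x$.

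The choices of $\tau$ in the rules $\kappa_y$ define an assignment $\eta$ to $Y$. Choose an assignment $\zeta$ to $Z$ such that $\xi,\eta,\zeta$ satisfy all the clauses. Derive $\mathbf c$ through $d$, $w$ and $w'$. Then derive the true literals by the rules $\kappa_x$, $\kappa_y$ and the facts for $Z$, and from these literals derive $\mathbf v$ and $\mathbf k$. These $\tau$-derivations use neither $e$ nor a false literal, so they miss an atom of every $F_j$. By (†) and the second item, $\tau(\rho_w)\neq t$. Hence $\tau(\rho_w)=w$.

Now derive $\mathbf v$ and $\mathbf k$ from $e$ and the facts for $Z$. Then derive $w$ by $\rho_w$, followed by $w'$ and $\mathbf c$. These $\tau$-derivations avoid $d$. By (†) and the third item, $\tau(\rho_q)\neq s$. This proves Claim 1.

*Claim 2. If $\Phi$ is false and $\sigma$ is total with $\sigma(\rho_q)=q$, then $I_\sigma$ is not causally stable.*

It suffices to find a selection $D$ such that $\rho_q\notin\operatorname{dom}D$, $I_D\le I_\sigma$ and $I_D$ is a model. Indeed, every $D$-derivation of $q$ then derives $e$, whereas some $\sigma$-derivation of $q$ does not. So $I_D<I_\sigma$ by (†).

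Let $E$ be a selection and $\pi$ an $E$-candidate for $(r,A)$. Say that an $E$-step $(r',A)$ with non-empty body *covers* $\pi$ if every $B\in body^+(r')$ is derived below the root of $\pi$ and satisfies $(B,\ell(r'))\in G(\pi)$. Every vertex of $G(\pi)$ has an edge to $A$, so such a step fits $G(\pi)$, and $G(\pi)\in I_E(A)$. Thus $I_E[r,A]\le I_E(A)$ whenever all $E$-candidates for $(r,A)$ are covered.

Every derivation of $c_L$ derives $w'$ and has the edge $(w',\alpha_L)$. Consequently:

> (‡) If $(\rho_L,A)$ is an $E$-step, it covers every $E$-candidate for $(r,A)$, for any rule $r$ with body $\mathbf c$.

Suppose first that $\sigma(\rho_L)=s$ for some $L\in Lit(Y)$. Put $D=\sigma\setminus\{(\rho_q,q)\}$. Then $I_D\le I_\sigma$, and $I_D$ satisfies $\rho_q$ through $s$ by (‡). So $I_D$ is a model, as required.

Suppose now that $\sigma(\rho_L)=L$ for all $L\in Lit(Y)$. Let $\xi$ be the assignment that $\sigma$ selects in the rules $\kappa_x$. Since $\Phi$ is false, there is an assignment $\eta$ to $Y$ such that every extension of $\xi,\eta$ falsifies a clause. Let $D$ select $\xi$ in the rules $\kappa_x$, select $\eta$ in the rules $\kappa_y$, and be undefined elsewhere.

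By (‡), $I_\sigma[\kappa_y,L]\le I_\sigma(L)$ for $L\in\{y,\bar y\}$. All other $D$-steps are $\sigma$-steps. Hence $I_D\le I_\sigma$. It remains to check that $I_D$ satisfies the rules $\rho_L$, $\rho_q$ and $\rho_w$.

The only $D$-derivation of $w'$ passes through $d$ and $w$, and its graph contains $(d,\beta)$. So the rule $\beta:s\leftarrow d$ covers all $D$-candidates for $(\rho_L,s)$ and $(\rho_q,s)$.

Finally, let $\pi$ be a $D$-candidate for $(\rho_w,t)$. Its subtree for $k_0$ obtains each $v_u$ from a literal $L_u\in\{u,\bar u\}$. Its subtree for $k_j$ supplies the edges $(v_u,\gamma_j)$. By transitivity, each $L_u$, and each atom derived below it, has an edge to every $\gamma_j$ in $G(\pi)$.

If some $L_u$ is obtained from $e$, the rule $\gamma_0:t\leftarrow e$ covers $\pi$. Otherwise, the literals $L_u$ form an assignment extending $\xi,\eta$. This assignment falsifies some $C_j$, so all atoms of $F_j$ are among the $L_u$, and the rule $\gamma_j:t\leftarrow F_j$ covers $\pi$. This proves Claim 2.

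*The queries.* Derive each atom of $\mathbf c$ through the chain $d,w,w'$. Let $\pi_0$ continue to $q$ by $\rho_q$. Let $\pi_1$ continue to $q$ by $\delta:q'\leftarrow\mathbf c$, the fact $e$ and $q\leftarrow q',e$. Put $G_i=G(\pi_i)$. Since both trees use the label $\delta$, we have $G_0\subsetneq G_1$. Let $\sigma$ be any total selection.

- Suppose $\sigma(\rho_q)=q$. Then $\pi_0$ is the only $\sigma$-derivation of $q$ that uses only atoms of $G_0$. So $G_0$ is a sufficient cause of $q$ in $I_\sigma$. Consequently, $G_1$ is not a sufficient cause and $e$ is not a necessary cause.
- Suppose $\sigma(\rho_q)=s$. Then every $\sigma$-derivation of $q$ derives $e$. So $e$ is a necessary cause and $G_0$ is not an explanation. Moreover, $\pi_1$ is the only $\sigma$-derivation of $q$ that uses only atoms of $G_1$, so $G_1$ is a sufficient cause.

By Theorem 2 and the two claims, $\Phi$ is true iff $G_0$ is a brave sufficient explanation of $q$, and also iff $G_0$ is a brave sufficient cause of $q$. Likewise, $\Phi$ is false iff $G_1$ is a cautious sufficient cause of $q$, and also iff $e$ is a cautious necessary cause of $q$. The program and the graphs are computable in polynomial time. ∎

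### A.4 Proof of Proposition 2

A causal stable model $I$ of $P$ is one of $P_C$ for $C=Q_I$. Conversely, let $I$ be a causal stable model of some $P_C$, and put $S=Atoms(I)$. Then $C\subseteq Q_I$, and $I$ is a model of $(P_{Q_I})^S$. Every model of that reduct is also a model of $(P_C)^S$. So $I$ meets the minimality condition of Definition 3 for $P_{Q_I}$.

For the upper bounds, guess $C$ together with $S$. The lower bounds already hold with $Q=\emptyset$. ∎
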